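\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact limits of mean-value formulas for a battery swapping station with unequal chargers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krivulin and Garg showed that a battery swapping station with $m$ identical packs, mean interarrival time $a$, constant swapping time $b$ and constant charging time $c$ has mean cycle time $\max(a,b,(b+c)/m)$. We determine how far a formula in terms of means extends to $m$ charging bays with random charging times of finite variance and means $c_1,\ldots,c_m$. The bay for each vehicle is chosen by a rule that learns the length of a charge only when it ends. If the charging times are independent, with one distribution for each bay, the infimum of the mean cycle times that can be guaranteed from the means is exactly $\max(a,b/(1-1/Z))$, where $Z=\int_0^\infty e^{-t}\prod_i(1+tb/c_i)\,dt$. If the distributions may vary with time or history while the conditional means stay fixed, the best guarantee is exactly $\max(a,b/(1-Q))$, where $Q=\prod_i c_i/(b+c_i)$, and every non-idling rule provides it. The lower bounds hold against all rules. The two values exceed the direct analogue of the Krivulin--Garg formula by factors of at most $19/15$ and $e/(e-1)$, and both constants are sharp. We also construct saturated stations, with constant charging times and a particular initial order of the packs, in which using packs in the order they become charged is slower than the best rule by a factor tending to $e/(e-1)$.
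\end{abstract}

\section{Introduction}

A battery swapping and charging station (BSCS) gives an electric vehicle (EV) a charged battery pack (BP) and recharges the depleted one for a later customer. The capacity of a station depends on its charging times, whose distributions are much harder to estimate than their means. It is therefore useful to know what the means alone imply.

Queueing studies of BSCSs usually fix a family of distributions. Tan et al.~\cite{Tan} evaluated blocking probabilities in a Markovian model, and Sloothaak et al.~\cite{Sloothaak} derived fluid and diffusion limits for networks of stations. Cheng and Yao~\cite{Cheng} studied the control of charging and examined phase-type charging times numerically. Krivulin and Garg~\cite{KG} used tropical algebra to obtain the mean cycle time
\begin{equation}
\lambda=\max(a,b,(b+c)/m)
\label{E-KG}
\end{equation}
for a station with $m$ identical BPs and constant swapping and charging times $b$ and $c$. The arrival distribution enters only through its mean $a$. They proposed random charging times as a subject for further work.

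When chargers differ, the station must also decide which charged BP to use. For constant times that are multiples of $b$, keeping the swapping unit permanently busy is the pinwheel covering problem, whose density threshold was found by Mishra~\cite{Mishra} and by Kawamura and Kobayashi~\cite{KK}. In the same setting, the work of Basu et al.~\cite{Basu} on blocking bandits gives a fraction $1-1/e$ of the optimal throughput for a fixed priority rule. For random durations, Gong et al.~\cite{Gong} proved the fraction $1/2$ for greedy allocation in a more general model of reusable resources.

The closest earlier results concern closed queueing networks. Networks of processor-sharing and delay nodes have a stationary law that depends only on the means~\cite{BCMP,Barbour}. Righter and Shanthikumar~\cite{RS} compared first-in-first-out networks of identical customers with such networks. For identical chargers, their comparison essentially gives the upper bound $\lambda_1$ below. Kameda~\cite{Kameda} showed that in an exponential finite-source queue with equal source rates, the utilization does not depend on the order of service. As far as we know, the best guarantee for unequal chargers has not been determined.

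In this paper, we find this guarantee for every $a$, $b$ and every list of mean charging times $c_1,\ldots,c_m$. We allow all rules that do not see the length of a charge before it ends, and all charging times of finite variance. Put
\begin{equation*}
\rho=\sum_{i=1}^m\frac{b}{b+c_i},\qquad
Z=\int_0^\infty e^{-t}\prod_{i=1}^m\Bigl(1+\frac{tb}{c_i}\Bigr)dt,\qquad
Q=\prod_{i=1}^m\frac{c_i}{b+c_i},
\end{equation*}
and define
\begin{equation}
\lambda_0=\max\Bigl(a,b,\frac b\rho\Bigr),\qquad
\lambda_1=\max\Bigl(a,\frac{b}{1-1/Z}\Bigr),\qquad
\lambda_2=\max\Bigl(a,\frac{b}{1-Q}\Bigr).
\label{E-lambdas}
\end{equation}
The value $\lambda_0$ is the direct analogue of \eqref{E-KG}, and it is always a lower bound. We prove the following.
\begin{enumerate}
\item If charging times are independent with one distribution for each charger, no rule can guarantee less than $\lambda_1$. An explicit family of rules, which uses no information about the distributions, comes arbitrarily close to $\lambda_1$ (Theorems~\ref{T-lower1} and~\ref{T-upper1}).
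\item If the distributions may vary while the conditional means stay fixed, no rule can guarantee less than $\lambda_2$, and every non-idling rule guarantees $\lambda_2$ (Theorems~\ref{T-upper2} and~\ref{T-lower2}).
\item The supremum of $\lambda_1/\lambda_0$ is $19/15$, and that of $\lambda_2/\lambda_0$ is $e/(e-1)$ (Proposition~\ref{P-constants}).
\item For certain constant charging times and a suitable initial order, the rule ``first charged, first used'' has mean cycle time $\lambda_2$, the worst possible for a non-idling rule. In saturation its loss against the best rule tends to $e/(e-1)$ (Theorem~\ref{T-FCFU}). Thus the comparison of \cite{RS} fails for unequal chargers.
\end{enumerate}

Our first lower bound embeds Kameda's queue in the station and turns his invariance into an inequality valid for all rules. The matching rule follows a simulated processor-sharing system, an idea taken from fair queueing~\cite{PG}. It relies on the comparison of processor sharing with first-in-first-out service of equal jobs used by Stamoulis and Tsitsiklis~\cite{ST}.

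Section~\ref{S-model} sets up the model, and Section~\ref{S-prelim} contains elementary estimates. An auxiliary network is analyzed in Section~\ref{S-network}. The main theorems are proved in Section~\ref{S-main} and illustrated in Section~\ref{S-example}. Section~\ref{S-concl} discusses limitations.

\section{Station Model with Unequal Chargers}
\label{S-model}

The station has one swapping unit and $m$ bays, each holding one BP and having its own charger. A swap takes a constant time $b>0$. It moves the charged BP from a chosen bay to the EV and puts the depleted BP in that bay, where charging begins when the swap ends. EVs wait in an unlimited queue and are served in order of arrival. All BPs are charged at time $0$ (in \cite{KG} they start discharged).

\subsection{Recurrence Relations and Dispatching Rules}

The $k$th EV arrives at time $x(k)=\alpha_1+\cdots+\alpha_k$, where the $\alpha_j$ are independent, identically distributed (i.i.d.) and nonnegative with finite mean $a$. Its swap uses bay $\sigma(k)$, starts at $s(k)$ and ends at $y(k)$. The following charge has length $\gamma_k\ge0$ and occupies the interval $[y(k),y(k)+\gamma_k)$. Let $z_i(k)$ be the time from which bay $i$ is available for the $k$th EV. With $y(0)=0$ and $z_i(1)=0$, we have
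\begin{equation}
\begin{gathered}
s(k)\ge\max(x(k),y(k-1),z_{\sigma(k)}(k)),\qquad y(k)=s(k)+b,\\
z_{\sigma(k)}(k+1)=y(k)+\gamma_k,\qquad z_i(k+1)=z_i(k)\quad(i\ne\sigma(k)).
\end{gathered}
\label{E-model}
\end{equation}
If $\gamma_k\equiv c$, the bays are used cyclically and equality holds in \eqref{E-model}, we recover the max-plus linear recursion of \cite{KG}.

A \emph{rule} chooses $s(k)$ and $\sigma(k)$ subject to \eqref{E-model}. Its decision at time $t$ may depend on the whole arrival sequence, on its own independent random numbers, and on the swaps and ends of charges up to time $t$. A rule is \emph{non-idling} if, for all $k$,
\begin{equation}
s(k)=\max\bigl(x(k),y(k-1),\min_i z_i(k)\bigr).
\label{E-nonidling}
\end{equation}

Let $S(t)$ be the set of bays that are not charging at time $t$, and put $S_k=S(y(k)-)$. Note that $\sigma(k)\in S_k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the arrival sequence, the random numbers of the rule, and $\gamma_1,\ldots,\gamma_{k-1}$. Then $y(k)$, $\sigma(k)$ and $S_k$ are $\mathcal F_k$-measurable.

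Given $c_1,\ldots,c_m>0$, we consider two classes of charging times.
\begin{itemize}
\item \emph{Fixed laws.} Given $\mathcal F_k$, the time $\gamma_k$ has distribution $F_{\sigma(k)}$, where $F_i$ has mean $c_i$ and finite variance. Equivalently, each bay draws from its own independent i.i.d.\ sequence.
\item \emph{Variable laws.} We require only that $\mathsf E[\gamma_k\mid\mathcal F_k]=c_{\sigma(k)}$ and $\sup_k\mathsf E\gamma_k^2<\infty$. This class contains the first.
\end{itemize}
We use the notation
\begin{equation*}
r_i=\frac b{c_i},\qquad q_i=\frac{c_i}{b+c_i}=\frac1{1+r_i},\qquad u_i=1-q_i.
\end{equation*}

\subsection{Performance Measure}

For a general rule, $y(k)/k$ need not converge, so we put
\begin{equation*}
\underline\lambda=\liminf_{k\to\infty}y(k)/k,\qquad
\overline\lambda=\limsup_{k\to\infty}y(k)/k.
\end{equation*}
When these agree, their common value $\lambda$ is the mean cycle time. We write $I(T)$ for the time in $[0,T]$ during which no swap is in progress. All statements about these quantities, and all $o(\cdot)$ estimates as $k$ or $T$ tends to infinity, hold with probability one.

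\section{Preliminary Results}
\label{S-prelim}

\subsection{Laws of Large Numbers}

If $D_1,D_2,\ldots$ are martingale differences with bounded second moments, the martingale strong law gives
\begin{equation}
\max_{j\le k}|D_1+\cdots+D_j|=o(k).
\label{E-LLN}
\end{equation}
Since $\sum_k\mathsf E\gamma_k^2/k^2<\infty$, we also have $\max_{j\le k}\gamma_j=o(k)$. At most $T/b$ swaps end by time $T$, so the corresponding errors over $[0,T]$ are $o(T)$.

\begin{lemma}
\label{L-basic}
For variable laws and any rule, $\underline\lambda\ge\lambda_0$. If $I(T)\ge\kappa T-o(T)$ for a constant $\kappa<1$, then $\underline\lambda\ge\max(a,b/(1-\kappa))$.
\end{lemma}
\begin{proof}
Clearly $y(k)\ge x(k)$ and $y(k)\ge kb$. Suppose that $N_i$ of the first $k$ swaps use bay $i$. These swaps and the charges after them are disjoint, and all except possibly the last charge lie in $[0,y(k)]$. By \eqref{E-LLN}, $(b+c_i)N_i\le y(k)+o(k)$. Dividing by $b+c_i$ and summing gives $k\le\rho y(k)/b+o(k)$, which proves the first claim. The second follows from $kb=y(k)-I(y(k))$.
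\end{proof}

\subsection{Comparison of the Three Formulas}

Expanding the products gives
\begin{equation}
Z=\sum_{A\subseteq\{1,\ldots,m\}}|A|!\prod_{i\in A}r_i,\qquad
\frac1Q=\sum_{A\subseteq\{1,\ldots,m\}}\prod_{i\in A}r_i.
\label{E-expand}
\end{equation}
Hence $\lambda_1\le\lambda_2$. For equal means $c$, the number $1/Z$ is the Erlang loss probability with $m$ servers and load $c/b$.

\begin{proposition}
\label{P-constants}
The following statements hold.
\begin{enumerate}
\item[(i)] $\lambda_1\le\frac{19}{15}\lambda_0$, with equality when $m=3$, all $c_i=2b$ and $a\le b$.
\item[(ii)] $\lambda_2\le\lambda_0/(1-(1-1/m)^m)<\frac e{e-1}\lambda_0$. The first inequality is an equality when $m\ge2$, all $c_i=(m-1)b$ and $a\le b$.
\item[(iii)] If $\rho\ge1$ and $u=\max_iu_i$, then $Z\ge\frac12\sqrt{\pi/u}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We must show that $1-1/Z\ge\frac{15}{19}\min(1,\rho)$. Since $Z$ increases in each $u_i$, we may assume $\rho\le1$. The function
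\begin{equation*}
\frac1Z=\frac{\prod_i(1-u_i)}{\int_0^\infty e^{-t}\prod_i(1-u_i+tu_i)\,dt}
\end{equation*}
is continuous on the simplex $u_i\ge0$, $\sum_iu_i=\rho$. We use a symmetrization in the manner of Hoeffding~\cite{Hoeffding}. Take a maximizer with the fewest nonzero coordinates, and suppose that two of them, $u_1$ and $u_2$, differ. With $u_1+u_2$ and the other coordinates fixed, the numerator and denominator are affine in $u_1u_2\in[0,(u_1+u_2)^2/4]$. Their ratio is constant or strictly monotone. It has an interior maximum, so it is constant. We can then make one more coordinate zero, a contradiction. Thus the maximizer has $n$ coordinates equal to $\rho/n$ and the others zero.

If $n=1$, then $1-1/Z=\rho$. Otherwise put $r=\rho/(n-\rho)$, and let $K$ take the value $j\in\{0,\ldots,n\}$ with probability $n!\,r^j/((n-j)!\,Z)$. Summing the identities $r(n-j)\mathsf P(K=j)=\mathsf P(K=j+1)$ gives $r\,\mathsf E(n-K)=1-1/Z$. Therefore
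\begin{equation*}
\frac{1-1/Z}{\rho}=1-\frac{\mathsf E\max(K-1,0)}{n}.
\end{equation*}
The law of $K$ increases with $r$ in the likelihood ratio order, so this expression is smallest at $\rho=1$. In that case,
\begin{equation*}
Z=1+\frac n{n-1}G_{n-1},\qquad G_l=\sum_{j=0}^{l}\prod_{i=0}^{j-1}\Bigl(1-\frac il\Bigr).
\end{equation*}
For $n=2,\ldots,6$, the values of $Z$ are $5$, $19/4$, $131/27$, $643/128$ and $5.21248$. For $n\ge7$ we have $Z>1+G_6=1+1223/324>19/4$, because $G_l$ increases with $l$. The minimum is $19/4$, which proves (i).

(ii) The inequality of arithmetic and geometric means gives $1-Q\ge1-(1-\rho/m)^m$. The right side is concave and increasing in $\rho\in[0,m]$ and vanishes at $0$. It is therefore at least $(1-(1-1/m)^m)\min(1,\rho)$. Equality holds when all $u_i=1/m$.

(iii) We have $1+tr_i\ge1+tu_i\ge\exp(tu_i/(1+tu))$. The product over $i$ is at least $\exp(t/(1+tu))\ge\exp(t-ut^2)$, and it remains to integrate.
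\end{proof}

\section{Auxiliary Stochastic Network}
\label{S-network}

Fix laws $F_1,\ldots,F_m$ and a number $\beta>b$. The \emph{shadow network} has $m$ jobs, and job $i$ alternates between a visit to a server and a delay with law $F_i$. The server works at unit speed and is shared equally among the jobs present. Each visit requires work $b$ plus an exponential amount with mean $\beta-b$. All requirements and delays are independent, and all jobs enter the server at time $0$. Let $Z_\beta$ be $Z$ with $b$ replaced by $\beta$.

The stationary law of such a network is classical~\cite{BCMP,Barbour}. We need an almost sure limit from our initial state, including when the delays are constant, so we give a proof. The exponential term is there to ensure ergodicity.

\begin{lemma}
\label{L-shadow}
The long-run fraction of time during which the server is empty equals $1/Z_\beta$ with probability one.
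\end{lemma}
\begin{proof}
For each $i$, take a stationary alternating renewal process on the real line whose intervals are the work requirements and delays of job $i$. Take these processes independent, and denote the collection by $\omega$ and its law by $\mathsf P$. For $\xi\in\mathbb R^m$, let $\tau_\xi$ move the origin of the $i$th line to $\xi_i$. Each $\tau_\xi$ preserves $\mathsf P$.

Let $A(\omega)$ be the set of $i$ whose origin lies in a work interval, and put $w=|A|!$. The network evolves according to
\begin{equation*}
\frac{d\xi_i}{dt}=v_i(\tau_\xi\omega),\qquad
v_i=\begin{cases}1/|A|,&i\in A,\\ 1,&i\notin A.\end{cases}
\end{equation*}
For fixed $\omega$, this vector field is constant on the boxes of a locally finite grid, and its components lie in $[1/m,1]$. It defines an invertible flow $\varphi_t$ on $\mathbb R^m$.

The product $wv_i=|A\setminus\{i\}|!$ does not depend on $\xi_i$. Hence the flux of the measure $w(\tau_\xi\omega)\,d\xi$ through a face of the grid is the same on its two sides. The flow is a translation inside each box, and the trajectories that meet faces of codimension at least two form a null set. Thus $\varphi_t$ preserves this measure. For a bounded measurable $f$ and a cube $C$, it follows that
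\begin{equation*}
\mathsf E\bigl[w(\omega)f(\tau_{\varphi_t(0)}\omega)\bigr]
=\frac1{|C|}\mathsf E\int_Cw(\tau_\xi\omega)f(\tau_{\varphi_t(\xi)}\omega)\,d\xi
=\frac1{|C|}\mathsf E\int_{\varphi_t(C)}(wf)(\tau_\xi\omega)\,d\xi.
\end{equation*}
Since $\varphi_t$ moves each coordinate by at most $t$, the right side tends to $\mathsf E[wf]$ as the cube grows. The network is therefore stationary under the law $w\,d\mathsf P/\mathsf Ew$. Under $\mathsf P$, the events $i\in A$ are independent with probabilities $\beta/(\beta+c_i)$. By \eqref{E-expand}, the stationary probability of an empty server is $\mathsf P(A=\emptyset)/\mathsf Ew=1/Z_\beta$.

Let $X(t)$ record the residual delay of each delayed job and the attained service, truncated at $b$, of each job at the server. This is a Markov process, and weighting by $w$ changes only its initial law. Let $X_*$ be the single state in which all jobs are at the server with attained service at least $b$. It has positive stationary probability. From any state, the process is in $X_*$ at a sufficiently large integer time with positive probability, since it suffices that no visit ends in the meantime.

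For the stationary process, the ergodic theorem gives a limiting fraction of empty time with mean $1/Z_\beta$. As an invariant variable of a stationary Markov process, it has the form $g(X(0))=g(X(n))$ for all integers $n\ge0$. The accessibility of $X_*$ forces $g(X(0))=g(X_*)$ almost surely. The limit is therefore the constant $1/Z_\beta$, also conditionally on $X(0)=X_*$. From our initial state, the network is in $X_*$ at time $mb$, which completes the proof.
\end{proof}

\section{Application to the Station Model}
\label{S-main}

\subsection{Exact Guarantee for Fixed Laws}

We begin with distributions that defeat every rule.

\begin{theorem}
\label{T-lower1}
Let $0<\theta\le1/\max_ic_i$. Let $F_i$ be exponential with rate $\theta$ with probability $\theta c_i$, and zero otherwise. Then $F_i$ has mean $c_i$, and every rule satisfies
\begin{equation*}
\underline\lambda\ge\max\Bigl(a,\frac b{1-1/Z+mb\theta}\Bigr).
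\end{equation*}
The right side tends to $\lambda_1$ as $\theta\to0$.
\end{theorem}
\begin{proof}
For a set $S$ of bays, define
\begin{equation*}
P_S(t)=\prod_{j\notin S}(1+tr_j),\qquad
Z(S)=\int_0^\infty e^{-t}P_S(t)\,dt,\qquad
H(S)=\int_0^\infty e^{-t}\frac{P_\emptyset(t)-P_S(t)}t\,dt.
\end{equation*}
Then $1\le Z(S)\le Z$. For $i\in S$ we have $P_{S\setminus\{i\}}-P_S=tr_iP_S$, whence
\begin{equation}
H(S)-H(S\setminus\{i\})=r_iZ(S).
\label{E-down}
\end{equation}
Applying this to the sets $S\cup\{j\}$ and integrating by parts, we obtain
\begin{equation}
\sum_{j\notin S}\bigl(H(S\cup\{j\})-H(S)\bigr)=\int_0^\infty e^{-t}P_S'(t)\,dt=Z(S)-1.
\label{E-up}
\end{equation}

Consider the bounded process $H(S(t))$. The rule does not observe residual charging times, so each charge in progress ends at rate $\theta$. A compensated sum of bounded jumps occurring at a bounded rate is $o(T)$. By \eqref{E-up}, the upward jumps in $[0,T]$ therefore add up to $\theta\int_0^T(Z(S(t))-1)\,dt+o(T)$.

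At time $y(k)$, bay $i=\sigma(k)$ leaves $S_k$ with probability $\theta c_i$. By \eqref{E-down}, the conditional mean of the downward jump is $\theta c_ir_iZ(S_k)=\theta bZ(S_k)$, whichever bay was chosen. Since $H$ is bounded, \eqref{E-LLN} yields
\begin{equation}
\int_0^TZ(S(t))\,dt=T+b\sum_{y(k)\le T}Z(S_k)+o(T).
\label{E-balance}
\end{equation}

During swap $k$ we have $S(t)=S_k$, unless a charge ends during that swap. At most $m\theta T+o(T)$ charges of positive length end by time $T$. Thus the left side of \eqref{E-balance} is at most
\begin{equation*}
ZI(T)+b\sum_{y(k)\le T}Z(S_k)+Zmb\theta T+o(T).
\end{equation*}
It follows that $I(T)\ge(1/Z-mb\theta)T-o(T)$, and Lemma~\ref{L-basic} applies.
\end{proof}

We now construct a matching rule. Number the visits to the server of the shadow network in order of entry, with ties broken by job number. Suppose that visit $k$ is made by job $\sigma(k)$, begins at $p(k)$ and ends at $d(k)$. Put
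\begin{equation*}
h(k)=\max_{1\le j\le k}\bigl(p(j)+(k-j)b\bigr).
\end{equation*}
The \emph{shadow rule} simulates the network, using the real charging time $\gamma_k$ as the delay after visit $k$. The simulation clock runs at unit speed, except that on reaching $h(k)$ it stops until the $k$th EV has arrived. At that moment, swap $k$ starts at bay $\sigma(k)$. The rule uses only $m$, $b$ and $\beta$.

\begin{theorem}
\label{T-upper1}
For every $\beta>b$, the shadow rule is a rule in the sense of Section~\ref{S-model}. For all fixed laws with means $c_1,\ldots,c_m$, its mean cycle time exists and equals
\begin{equation*}
\lambda=\max\Bigl(a,\frac\beta{1-1/Z_\beta}\Bigr).
\end{equation*}
This value tends to $\lambda_1$ as $\beta\to b$.
\end{theorem}
\begin{proof}
When visit $k$ ends, every earlier visit has either ended or received at least as much service as visit $k$. For each $j\le k$, the server has therefore done at least $(k-j+1)b$ work in $[p(j),d(k)]$. This gives
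\begin{equation}
d(k)\ge h(k)+b.
\label{E-dominate}
\end{equation}

Since $h(k+1)\ge h(k)+b$, swaps do not overlap, and real charge $k$ begins when the simulation clock reaches $h(k)+b$. By \eqref{E-dominate}, the simulated delay begins no earlier. The clock never runs faster than real time, so the real charge also ends no later than the simulated delay. Consequently, $\gamma_k$ is observed by the time the simulation needs it, and the bay is charged when its job next enters the server. As $h(k)\ge p(k)$, every swap satisfies \eqref{E-model} and is decided from past observations.

By time $p(k)$, the server has completed all but at most $m$ of the first $k$ visits and has not served any later one. Its total work is thus $k\beta+o(k)$. Lemma~\ref{L-shadow} gives
\begin{equation*}
p(k)/k\to\mu,\qquad\mu=\beta/(1-1/Z_\beta)>b.
\end{equation*}
For any sequences with $f(k)/k\to\phi$ and $g(k)/k\to\psi$, we have
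\begin{equation*}
\frac1k\max_{1\le j\le k}\bigl(f(j)+g(k)-g(j)\bigr)\to\max(\phi,\psi).
\end{equation*}
This shows first that $h(k)/k\to\mu$. The real starting times are $s(k)=\max_{j\le k}(x(j)+h(k)-h(j))$, so a second application gives $s(k)/k\to\max(a,\mu)$.
\end{proof}

Together, Theorems~\ref{T-lower1} and~\ref{T-upper1} identify $\lambda_1$ as the infimum of the guarantees for fixed laws. The infimum is the same whether or not the rule is told the distributions.

\subsection{Exact Guarantee for Variable Laws}

Both results of this subsection use the process
\begin{equation*}
W(t)=\prod_{i\in S(t)}q_i=Q\prod_{i\notin S(t)}(1+r_i),\qquad W_k=W(y(k)-).
\end{equation*}
It satisfies $Q\le W(t)\le1$ and equals $1$ exactly when all bays are charging.

\begin{theorem}
\label{T-upper2}
For all variable laws with means $c_1,\ldots,c_m$, every non-idling rule satisfies $\overline\lambda\le\lambda_2$.
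\end{theorem}
\begin{proof}
Let $k_1<\cdots<k_n$ be the numbers of the charges in progress at time $t$. Telescoping gives
\begin{equation*}
W(t)=Q+\sum_{l=1}^nr_{\sigma(k_l)}\,Q\prod_{j<l}(1+r_{\sigma(k_j)}).
\end{equation*}
Charges $k_1,\ldots,k_{l-1}$ were already in progress just before $y(k_l)$, so $Q\prod_{j<l}(1+r_{\sigma(k_j)})\le W_{k_l}$. Hence
\begin{equation}
W(t)\le Q+\sum_{l\ge1}r_{\sigma(l)}W_l\,\mathbf 1\{y(l)\le t<y(l)+\gamma_l\}.
\label{E-pathwise}
\end{equation}

Fix $k$, and let $j\le k$ be the largest index with $s(j)=x(j)$. It exists because $s(1)=x(1)$. Put $\Delta=y(k)-x(j)$, and integrate \eqref{E-pathwise} over $[x(j),y(k)]$. At most $m$ charges with numbers below $j$ meet this interval, and their contribution is $o(k)$. We obtain
\begin{equation*}
\int_{x(j)}^{y(k)}W(t)\,dt\le Q\Delta+\sum_{l=j}^kr_{\sigma(l)}W_l\gamma_l+o(k).
\end{equation*}

No charge begins in the interior of a swap, so $W(t)\ge W_l$ during swap $l$. For $j<l\le k$ we have $s(l)>x(l)$. By \eqref{E-nonidling}, all bays are then charging throughout $[y(l-1),s(l))$, and $W=1$ there. Therefore
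\begin{equation*}
\int_{x(j)}^{y(k)}W(t)\,dt\ge b\sum_{l=j}^kW_l+\Delta-(k-j+1)b.
\end{equation*}

The variables $W_l(r_{\sigma(l)}\gamma_l-b)$ are martingale differences with bounded second moments. By \eqref{E-LLN}, their sum over $j\le l\le k$ is $o(k)$, uniformly in $j$. The two estimates thus give $(1-Q)\Delta\le(k-j+1)b+o(k)$. Since $x(j)\le aj+o(k)$, we conclude that
\begin{equation*}
y(k)\le aj+(k-j)\frac b{1-Q}+o(k)\le k\lambda_2+o(k).\qedhere
\end{equation*}
\end{proof}

The next example shows that no rule improves on this guarantee, even if the distribution of a charge depends only on its bay and, periodically, on its starting time. Put $c_*=\max_ic_i$, take $L>2c_*$, and let $R(t)\in(0,L]$ be the time from $t$ to the next multiple of $L$. A charge that begins at time $t$ in bay $i$ has the following length:
\begin{itemize}
\item if $R(t)\ge c_i$, it is $R(t)$ with probability $c_i/R(t)$, and zero otherwise;
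\item if $R(t)<c_i$, it is $c_i$.
\end{itemize}
These charging times are bounded and have conditional means $c_i$.

\begin{theorem}
\label{T-lower2}
For the variable laws just defined, every rule satisfies
\begin{equation*}
\underline\lambda\ge\max\Bigl(a,\frac b{1-Q+(2c_*+b)/L}\Bigr).
\end{equation*}
The right side tends to $\lambda_2$ as $L\to\infty$.
\end{theorem}
\begin{proof}
For an integer $n\ge0$, put $t_0=nL+c_*$ and $t_1=(n+1)L-c_*$. No charge of positive length ends in $[t_0,t_1]$. On this interval, $W$ therefore changes only at the times $y(k)$.

Let $J_k$ be the jump of $R(t)W(t)$ at $y(k)\in(t_0,t_1]$. With $i=\sigma(k)$ and $R=R(y(k))\ge c_i$, we have $0\le J_k\le L$ and
\begin{equation*}
\mathsf E[J_k\mid\mathcal F_k]=\frac{c_i}R\cdot Rr_iW_k=bW_k.
\end{equation*}
Since $R$ decreases at unit speed,
\begin{equation*}
\int_{t_0}^{t_1}W(t)\,dt=(L-c_*)W(t_0)-c_*W(t_1)+\sum_kJ_k\ge QL-2c_*+\sum_kJ_k,
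\end{equation*}
where the sums run over $y(k)\in(t_0,t_1]$. The swaps contribute at most $b\sum_kW_k+b$ to the integral; the last term covers a swap unfinished at $t_1$. As $W\le1$, it follows that
\begin{equation*}
I(t_1)-I(t_0)\ge QL-2c_*-b+\sum_k(J_k-bW_k).
\end{equation*}
Summing over $n$ and using \eqref{E-LLN} gives $I(T)\ge(Q-(2c_*+b)/L)T-o(T)$. Lemma~\ref{L-basic} completes the proof.
\end{proof}

\subsection{Non-Idling Rules with Fixed Laws}

Theorem~\ref{T-upper2} cannot be improved by restricting it to fixed laws. The first example has no randomness in charging at all.

The rule \emph{first charged, first used} (FCFU) is non-idling and takes the BP whose charge ended first. Ties go to the charge that began first, and the initial BPs are used in the order $1,\ldots,m$.

\begin{theorem}
\label{T-FCFU}
Let $m\ge2$ and $\nu>m$, and let bay $i$ have the constant charging time $c_i=(\nu-i)b$. Then FCFU has
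\begin{equation*}
\lambda=\max(a,\nu b/m)=\lambda_2.
\end{equation*}
In particular, if $\nu=me/(e-1)-1$ and $a\le b$, then
\begin{equation*}
\lambda=\Bigl(\frac e{e-1}-\frac1m\Bigr)b,\qquad\lambda_0=b,\qquad\lambda_1=\bigl(1+O(m^{-1/2})\bigr)b.
\end{equation*}
\end{theorem}
\begin{proof}
The product $Q$ telescopes to $(\nu-m)/\nu$, so $\lambda_2=\max(a,\nu b/m)$.

We claim that FCFU uses the bays cyclically. This holds for the first $m$ swaps. If it holds for the first $k\ge m$ swaps, then $c_{\sigma(j+1)}\ge c_{\sigma(j)}-b$ and $y(j+1)\ge y(j)+b$ for $j<k$. The times $y(j)+\gamma_j$ are therefore nondecreasing in $j\le k$. Hence swap $k+1$ uses the bay of swap $k+1-m$, which proves the claim.

Successive swaps at bay $1$ are at least $b+c_1=\nu b$ apart, so $\underline\lambda\ge\max(a,\nu b/m)$. Theorem~\ref{T-upper2} gives equality.

For the stated value of $\nu$,
\begin{equation*}
\rho=\sum_{i=1}^m\frac1{\nu-i+1}\ge\ln\frac{\nu+1}{\nu+1-m}=1,\qquad\max_iu_i=\frac{e-1}m.
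\end{equation*}
Thus $\lambda_0=b$, and Proposition~\ref{P-constants}(iii) gives the estimate of $\lambda_1$.
\end{proof}

By Theorem~\ref{T-upper1}, the shadow rule with $\beta$ close to $b$ runs these stations with mean cycle time tending to $b$ as $m\to\infty$. The ratio of FCFU to the best rule thus tends to $e/(e-1)$.

The example depends on the initial order, but the later ties are inessential. If the differences $c_i-c_{i+1}$ are made slightly smaller than $b$, no later ties occur. The same argument then gives cyclic order and $\underline\lambda\ge(b+c_1)/m$.

With random charging times, a non-idling rule can approach $\lambda_2$ for any means.

\begin{proposition}
For all $a,b,c_1,\ldots,c_m$ and $\delta>0$, there are fixed laws for which the non-idling rule that takes the charged bay of smallest index has $\underline\lambda\ge\lambda_2-\delta$.
\end{proposition}
\begin{proof}
Given $\eta>0$, choose $L_1>\cdots>L_m\ge\max_ic_i$ such that $m(b+L_i)\le\eta L_{i-1}$ for $i\ge2$. Let a charge in bay $i$ last $L_i$ with probability $c_i/L_i$, and zero otherwise. Let $N_i$ count the swaps at bay $i$ completed by time $T$, and put $U_i=T-b(N_1+\cdots+N_i)$, with $U_0=T$.

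Call a swap at bay $i$, together with the following charge, a round of that bay. When a round begins, all bays $j<i$ are charging. The round can therefore overlap a swap at such a bay only if a charge of length $L_j$ ends during it. The rounds of bay $i$ are disjoint, and for $i\ge2$ at most $mT/L_{i-1}$ such charges end by time $T$. The affected rounds in $[0,T]$ thus have total length at most $\eta T$. By \eqref{E-LLN},
\begin{equation*}
(b+c_i)N_i\le U_{i-1}+\eta T+o(T).
\end{equation*}
It follows that $U_i\ge q_iU_{i-1}-\eta T-o(T)$, and hence $I(T)\ge U_m-b\ge(Q-m\eta)T-o(T)$. It remains to apply Lemma~\ref{L-basic} with $\eta$ small.
\end{proof}

The shadow rule sometimes waits although an EV and a charged BP are both present. This cannot be avoided in general.

\begin{proposition}
Let $m=2$, $b=1$ and $a<1$, and let the charging times be the constants $c_1=1.6$ and $c_2=0.62$. Then every non-idling rule has $\underline\lambda\ge1.3>\lambda_1$.
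\end{proposition}
\begin{proof}
Here $\rho>1$, so $\lambda_0=1$ and $\lambda_1\le19/15<1.3$. For all large $k$ we have $x(k+1)\le k\le y(k)$. Suppose that swap $k$ uses bay $i$, and let $j$ be the other bay. Since $|c_1-c_2|<1$,
\begin{equation*}
z_j(k+1)\le y(k)-1+c_j<y(k)+c_i=z_i(k+1).
\end{equation*}
By \eqref{E-nonidling}, swap $k+1$ starts before bay $i$ is available, so it uses bay $j$. The bays eventually alternate, and $\underline\lambda\ge(b+c_1)/2=1.3$.
\end{proof}

\section{Example of Application Problem}
\label{S-example}

We return to the choice of the number of BPs considered in \cite{KG}. Take $b=5$ and mean charging time $100$, as in the experiments there, and assume heavy demand, $a\le5$. Table~\ref{T-values} lists the values \eqref{E-lambdas}. Its last row is the station of Theorem~\ref{T-FCFU} with $m=4$ and $\nu=6$.

\begin{table}[ht]
\centering
\begin{tabular}{rlrrr}
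\hline
$m$ & mean charging times & $\lambda_0$ & $\lambda_1$ & $\lambda_2$\\
\hline
4 & all $100$ & 26.25 & 26.45 & 28.20\\
21 & all $100$ & 5.00 & 5.76 & 7.80\\
30 & all $100$ & 5.00 & 5.04 & 6.51\\
4 & $25,20,15,10$ & 5.26 & 6.49 & 7.50\\
\hline
\end{tabular}
\caption{The lower bound $\lambda_0$ and the two guarantees for $b=5$ and $a\le5$.}
\label{T-values}
\end{table}

Suppose that the mean cycle time must not exceed $1.01\,b$. With constant charging time $100$, formula \eqref{E-KG} calls for $21$ BPs. A guarantee for all fixed laws with this mean needs exactly $30$: the threshold is $Z=101$, whereas $Z\approx78.2$ for $m=29$ and $Z\approx118.2$ for $m=30$. A guarantee for all variable laws needs $(21/20)^m\ge101$, that is, exactly $95$ BPs. By Theorems~\ref{T-lower1} and~\ref{T-lower2}, no rule reduces these numbers.

In the last row, FCFU has mean cycle time $7.50$ even though the charging times are constant. The shadow rule with $\beta$ close to $b$ stays below $6.49$ for all fixed laws with the same means.

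\section{Conclusions}
\label{S-concl}

For a station with one swapping unit and a constant swapping time, we have determined what the mean charging times guarantee about the mean cycle time. The answer is $\lambda_1$ for fixed laws and $\lambda_2$ for variable laws. The direct analogue of the Krivulin--Garg formula understates these values by sharp worst-case factors of $19/15$ and $e/(e-1)$. With unequal chargers, the second factor can also be approached without any randomness, by the FCFU rule.

The lower bounds that hold against all rules use distributions whose variance grows as the bound is approached, so a prescribed variance may permit better guarantees. Theorem~\ref{T-lower1} also uses the assumption that residual charging times are not observed. The exact guarantees under a variance constraint, with observed residual times, or with several swapping units remain open.

\end{document}
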